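# Balancing MCMC by Rare Resets to the Least Visited State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite Markov chain that is reset, at increasingly rare predetermined times, to the state or cluster it has visited least relative to its known stationary mass. The spacing $\ell(n)$ of the resets is assumed to grow regularly, and more slowly than $\sqrt n$. Suppose that the chain is irreducible and aperiodic with nondegenerate fluctuations, and that a fair coin decides whether each reset includes one unrecorded step. Then the error in the cluster frequencies, multiplied by $n/\ell(n)$, has an explicit limit law that depends only on the cluster masses. If the chain is also reversible and has $s$ states, resetting directly to the least visited state gives mean separation error asymptotic to $\frac12(s-2+\operatorname{tr}P)\,\ell(n)/n$. No rule using the same reset times has a smaller upper limit. A continuous time version with Poisson resets has a product form stationary law. Started from this law, it satisfies a concentration bound that requires no mixing between clusters.

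**Keywords:** Markov Chain Monte Carlo · Rare resets · Least visited state · Diffusion limit · Product form · Concentration bounds

## 1 Introduction

We show that a vanishing fraction of resets can reduce the error of Markov Chain Monte Carlo (MCMC) on a finite state space below order $n^{-1/2}$, and can remove the spectral gap from the leading constant. The setting is that of Borkar and Chaudhuri [3]. They reset a chain at predetermined times, $\eta(n)=o(n)$ of which occur by time $n$, and keep the ordinary running average. Their error bound has order $n^{-1/2}+\eta(n)/n$, with a constant that deteriorates as the chain becomes more clustered. Resets thus appear in it as a cost.

We ask how small the error can be made by choosing where the resets lead. For reversible aperiodic chains and regular schedules with $\sqrt n\ll\eta(n)\ll n$, the answer has order $1/\eta(n)$. We find the exact constant in separation distance and show that it is attained by going to the least visited state.

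The results are stated in Section 2 and applied to random walks on graphs in Section 3. Section 4 evaluates them in two examples, Section 5 treats two variants, and Section 6 lists open questions. All proofs are in the Appendix.

Restarting from poorly sampled states is an established heuristic in molecular simulation [14]. The nearest mathematical results concern load balancing. Banerjee, Budhiraja and Estevez [2] send a vanishing fraction of independent arrivals to the shortest queue and obtain diffusions of Atlas type, whose stationary gaps are exponential (see also [13]). For independent samples and equal masses, our limiting diffusion is the centered Atlas model. Product form laws for a walker and its occupation times, with a Gaussian factor and jump rates that depend on those times, appear in [5,9]. Our continuous time construction follows the event chain viewpoint of [9], in which the walker acts as a velocity that can be refreshed without changing the invariant law.

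To our knowledge, the following points are new.

- With a suitably randomized reset, the limit law is the same for all nondegenerate ergodic chains with given cluster masses, reversible or not.
- For reversible aperiodic chains, the least visited rule is asymptotically optimal among all history dependent rules, including the constant.
- In continuous time, the product form holds for every chain and every reset rate. It gives cluster frequencies with error inversely proportional to the number of resets, uniformly over chains. Independent restarts from stationarity, as in [1], can guarantee only the inverse square root.

In return, one must know the cluster masses and be able to sample within a chosen cluster. The basic algorithm of [3] has the same information.

Other methods use the history at every step. Self-repellent random walks reduce the asymptotic variance [8], true self-avoiding walks achieve error $O(\sqrt{\log n}/n)$ almost surely [7], and rotor walks achieve $O(1/n)$ [11]. They need no jumps, but their bounds depend on the chain. Here all but $o(n)$ transitions are left untouched.

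## 2 Convergence Results

This section contains three theorems. The first identifies the limit law, the second establishes optimality, and the third gives a finite time bound.

Let $P=[[p(j|i)]]$ be a stochastic matrix on $S$, $|S|=s$, with a strictly positive stationary distribution $\pi$. Partition $S$ into nonempty clusters $S_1,\dots,S_c$, $c\ge2$, which may be singletons. Put $w_a=\pi(S_a)$ and $\pi_a=\pi(\cdot\,|S_a)$. A *cluster function* is one that is constant on each $S_a$. Write $\sigma^2(f)$ for the asymptotic variance of $f$ along the chain without resets.

Resets occur at deterministic integer times $1\le r_1<r_2<\cdots$, with gaps $\ell_j=r_{j+1}-r_j$. In discrete time we assume the following.

**(A1)** $P$ is irreducible and aperiodic, and $\sigma^2(h)>0$ for every nonconstant cluster function $h$.

**(A2)** The gaps are nondecreasing, $\ell_j\to\infty$ and $\ell_j=o(j)$. Also, $\ell_i/\ell_j\to1$ whenever $i,j\to\infty$ with $i/j\to1$.

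The variance condition in (A1) is automatic for a reversible, irreducible, aperiodic chain. Let $\eta(n)=\#\{j:r_j\le n\}$ and $\ell(n)=\ell_{\eta(n)}$. Under (A2), $n$ is of order $\eta(n)\ell(n)$, so

$$\frac{\ell(n)}n\asymp\frac1{\eta(n)}=o(n^{-1/2}).$$

The schedule $\ell_j=\lceil K_1\log(K_2+j)\rceil$ of [3] satisfies (A2), as does $\lceil j^\beta\rceil$ for $0<\beta<1$.

Let $\nu_n$ be the empirical measure of $X_1,\dots,X_n$, with $X_0$ arbitrary. At time $r_j$, a *rule* chooses a cluster $A_j$ using the past and possibly extra randomness. The *least visited rule* chooses the $a$ that minimizes

$$\frac1{w_a}\sum_{1\le m<r_j}I\{X_m\in S_a\},$$

with ties broken by index. The state $X_{r_j}$ is then drawn from $\mu_{A_j}$, where either

$$\mu_a=\pi_a\quad(\textit{direct resets})\qquad\text{or}\qquad \mu_a=\tfrac12(\pi_a+\pi_aP)\quad(\textit{staggered resets}).$$

A staggered reset draws from $\pi_a$ and then takes one unrecorded step with probability $1/2$. All other transitions follow $P$.

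We measure the error by the separation distance

$$\operatorname{sep}_n=\max_a\Big(1-\frac{\nu_n(S_a)}{w_a}\Big),$$

which dominates the total variation error of the cluster frequencies. Let $\mathcal E_1,\dots,\mathcal E_c$ be independent Exp(1) variables, and let $\rho$ be the law of the vector

$$\big(\mathcal E_a-w_a(\mathcal E_1+\dots+\mathcal E_c)\big)_{1\le a\le c}.$$

**Theorem 1.** *Assume (A1) and (A2). Under the least visited rule with staggered resets,*

$$\frac n{\ell(n)}\big(\nu_n(S_a)-w_a\big)_{1\le a\le c}\ \Rightarrow\ \rho,\qquad \frac n{\ell(n)}\operatorname{sep}_n\ \Rightarrow\ \mathrm{Gamma}(c-1,1),\tag{1}$$

*and all moments converge. With direct resets, both quantities also converge in law and in all moments, to limits that may depend on $P$.*

When the clusters are singletons, rules with direct resets include every nonanticipating way of choosing the states $X_{r_j}$. Part (a) below therefore answers the question of the Introduction.

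**Theorem 2.** *Let $P$ be reversible, irreducible and aperiodic, and assume (A2).*

*(a) Take singleton clusters and direct resets, and put $\kappa=\frac12(s-2+\operatorname{tr}P)$. Then*

$$\lim_{n\to\infty}\frac n{\ell(n)}\,\mathbb E[\operatorname{sep}_n]=\kappa\quad\text{under the least visited rule,}\tag{2}$$

$$\limsup_{n\to\infty}\frac n{\ell(n)}\,\mathbb E[\operatorname{sep}_n]\ge\kappa\quad\text{under every rule.}\tag{3}$$

*(b) For any partition, (2) and (3) hold with $\kappa=c-1$ for staggered resets, and with some $\kappa\in(0,c-1)$ for direct resets.*

The spectral gap disappears because of a cancellation. A slowly mixing chain has large fluctuations in its occupation counts. It also stays for a long time near the place where it is put, so each reset makes a large correction. Both effects are governed by the fundamental matrix. Staggering makes the covariance of the fluctuations exactly twice the symmetric part of the response to a reset, as in an Einstein relation.

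The time needed for these limits to take effect may depend on $P$. To obtain a bound valid at all times, we pass to continuous time and drop (A1) and (A2). Define

$$\phi(i)=\big(I\{i\in S_a\}-w_a\big)_{1\le a\le c},\qquad H=\Big\{y\in\mathbb R^c:\sum_ay_a=0\Big\},$$

and let $a(y)$ be the first index minimizing $y_a/w_a$. Let $\ell(t)>0$ be deterministic, nondecreasing and constant on each interval $[n,n+1)$. Draw $(X_0,L_0)$ from $\pi\otimes\rho$ and maintain the weighted counts

$$L_t=L_0+\int_0^t\frac{\phi(X_u)}{\ell(u)}\,du.$$

The process $X$ takes $P$-steps at rate 1. At the points of an independent Poisson process of intensity $1/\ell(t)$, it is redrawn from $\pi_{a(L_t)}$. For constant $\ell$, this is the least visited rule with randomly initialized counters.

For $g:S\to\mathbb R$, put $\hat g_t=t^{-1}\int_0^tg(X_u)\,du$ and

$$d_a=\pi_a(g)-\pi(g),\qquad V=\max_a\operatorname{Var}_{\pi_a}(g),\qquad R=\max_a\max_{i\in S_a}|g(i)-\pi_a(g)|.$$

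We say that the clusters have *internal gap* $\gamma>0$ if, for all $a$ and $f$,

$$\gamma\operatorname{Var}_{\pi_a}(f)\le\tfrac12\sum_{i,j\in S_a}\pi_a(i)\,p(j|i)\,(f(i)-f(j))^2.$$

This condition involves no transitions between clusters. Below, $\|d\|$ is the Euclidean norm.

**Theorem 3.** *For every stochastic matrix $P$ with $\pi P=\pi$, the pair $(X_t,L_t)$ has law $\pi\otimes\rho$ for all $t$. In particular, $\hat g_t$ is unbiased. If the clusters have internal gap $\gamma$, then for all $t>0$,*

$$\big(\mathbb E|\hat g_t-\pi(g)|^2\big)^{1/2}\le\sqrt{\frac{2V}{\gamma t}}+\frac{2\ell(t)}t\|d\|.\tag{4}$$

*Moreover, for every $u>0$, with probability at least $1-4e^{-u}$,*

$$|\hat g_t-\pi(g)|\le2\sqrt{\frac{Vu}{\gamma t}}+\frac{Ru}{\gamma t}+\frac{2\ell(t)}t\Big(\|d\|\sqrt{2u}+\|d\|_\infty u\Big).\tag{5}$$

*If $g$ is a cluster function, the terms containing $\gamma$ are absent and no internal gap is needed.*

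The corresponding bound in [3, Corollary 1] contains the norm of the fundamental matrix and a mixing time on the whole state space. Neither occurs in (5), which remains valid when the clusters do not communicate at all.

## 3 Applications to Network Sampling

Consider simple random walk on a connected, nonbipartite graph with $s$ nodes and no loops. With singleton clusters, the least visited rule moves to the node with the smallest ratio of visits to degree. Since $\operatorname{tr}P=0$, Theorem 2 gives

$$\mathbb E[\operatorname{sep}_n]\sim\frac{s-2}2\cdot\frac{\ell(n)}n .$$

The optimal constant is the same for a complete graph, an odd cycle and a barbell. With the schedule of [3], the error is asymptotic to $\frac12(s-2)K_1(\log n)/n$.

On a large graph, one would keep a counter for each cluster. For the Metropolis–Hastings walk with uniform target, $w_a=|S_a|/s$ and $\pi_a$ is uniform on $S_a$. Both are supplied by the maps between nodes and clusters used in [3]. Algorithm 1 gives the staggered scheme.

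**Algorithm 1.** Metropolis–Hastings with resets to the least visited cluster

```
x ← any node;  total ← 0;  N[a] ← 0 for every cluster a
for m = 1, ..., n do
    if m is a reset time then
        a ← a cluster minimizing N[a] / |S_a|
        x ← a uniform node of S_a
        with probability 1/2:  x ← MHstep(x)
    else
        x ← MHstep(x)
    N[cluster(x)] ← N[cluster(x)] + 1
    total ← total + g(x)
return total / n
```

The continuous time version has an explicit cost. If $0\le g\le1$ and $\ell$ is a suitable constant, (4) gives root mean square error $\delta$ using $O(\gamma^{-1}\delta^{-2})$ steps and $O(\sqrt c/\delta)$ resets on average. Independent restarts from $\pi$ need order $\delta^{-2}$ resets in the worst case.

Knowledge of $w_a$ and $\pi_a$ would also permit classical stratified sampling. Our results concern what can be achieved while keeping the transition rule and the plain running average.

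## 4 Two Examples

The values in this section are computed from the theorems, without simulation.

### 4.1 Two States

Let the chain switch states with probability $p\in(0,1)$, and let $g$ be the indicator of one state. Without resets, the root mean square error is asymptotic to $\sqrt{(1-p)/(4pn)}$. Under the least visited rule with staggered resets, the limit law in (1) is that of $(\mathcal E_1-\mathcal E_2)/2$. The error is therefore asymptotic to $\ell(n)/(\sqrt2\,n)$ for every $p$. With direct resets, $\kappa=1-p$.

### 4.2 Five Clusters

Take clusters of sizes $80,90,100,110,120$, as in the 5C graph of [3], and uniform $\pi$. Let $g$ be the indicator of the smallest cluster, so that $\pi(g)=0.16$ and $\|d\|^2=0.808$. With $t=10^4$ and $\ell=25$, there are 400 resets on average.

By (4), the root mean square error is at most $0.0045$ for every choice of edges. For comparison, 400 independent uniform nodes give $0.0183$, and $10^4$ independent uniform nodes give $0.0037$.

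## 5 Variants

### 5.1 Functions That Vary Within Clusters

Theorem 1 covers cluster functions. For other functions, the running average attains the asymptotic variance of the best cluster control variate, although none is computed.

**Corollary 1.** *Let $P$ be reversible, irreducible and aperiodic, and assume (A2). Under the least visited rule with staggered resets, for every $g$,*

$$\sqrt n\,\big(\nu_n(g)-\pi(g)\big)\Rightarrow N\Big(0,\ \min_h\sigma^2(g-h)\Big),$$

*where $h$ ranges over cluster functions.*

### 5.2 Adaptive Reset Times

Assumption (A2) requires many more than $\sqrt n$ resets. With $O(\sqrt n)$ resets, the usual order of error cannot be improved uniformly over the run, even if the times are chosen adaptively.

**Proposition 1.** *Let $P$ be irreducible and aperiodic, and let $\sigma^2(g)>0$. There is $\delta=\delta(P,g)>0$ with the following property. Suppose that a scheme decides before each step whether and where to reset, and makes at most $k$ resets in $n$ steps, where $1\le k\le\delta n$. Then*

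$$\Big(\mathbb E\max_{m\le n}m^2\,|\nu_m(g)-\pi(g)|^2\Big)^{1/2}\ge\delta\min\{\sqrt n,\ n/k\}.$$

## 6 Conclusions and Future Work

For reversible aperiodic chains and schedules satisfying (A2), we have determined the best asymptotic separation error that rare resets can achieve. Its constant depends on the transitions only through their trace. With staggered resets the whole limit law depends only on the masses, and in continuous time the same law is exactly stationary.

We have not determined the optimal rule for nonreversible chains, or the optimal constant when reset times are adaptive. It would also be useful to have a bound like (5) for deterministic schedules, and a version in which the cluster masses are learned.

## A Appendix

Vectors are rows, $e_a$ is the $a$th unit vector, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\pi)$. Constants $C$ and implied constants may depend on the chain, partition, schedule and observable, but not on time. On $H$, define

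$$U(y)=\max_a(-y_a/w_a).$$

This function is bounded above and below by positive multiples of $\|y\|$.

Use the linear coordinates $\tau=\sum_a\mathcal E_a$ and $y=\mathcal E-\tau w$. The joint density of $(y,\tau)$ is proportional to $e^{-\tau}I\{\tau\ge U(y)\}$. Hence $\rho$ has density $\rho(y)\propto e^{-U(y)}$ on $H$. Since $U$ is positively homogeneous and $\dim H=c-1$, its law under $\rho$ is $\mathrm{Gamma}(c-1,1)$.

**Decomposition into runs.** Assume (A1) and (A2). For centered $f$, we have $P^mf=O(\lambda^m)$ with some $\lambda<1$. Put $Zf=\sum_{m\ge0}P^mf$. Then $f=Zf-PZf$ and

$$\sigma^2(f)=\pi\big((Zf)^2-(PZf)^2\big)=\langle f,(2Z-I)f\rangle.$$

Along a run $x_0,x_1,\dots$ of $P$ with any initial law $\mu$,

$$\sum_{m=0}^{\ell-1}f(x_m)=Zf(x_0)-Zf(x_\ell)+\sum_{m=1}^{\ell}\big[Zf(x_m)-PZf(x_{m-1})\big].\tag{6}$$

The last sum is a martingale with bounded increments and variance $\ell\sigma^2(f)+O(1)$. Thus the left side has mean $\mu Zf-\mu P^\ell Zf$ and variance $\ell\sigma^2(f)+O(\sqrt\ell)$. After centering, its moment generating function is at most $e^{C\ell\theta^2}$, by Hoeffding's lemma and Cauchy–Schwarz.

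Define $c\times c$ matrices by

$$G_{aa'}=\langle\phi_a,Z\phi_{a'}\rangle,\qquad \Gamma_{aa'}=\langle\phi_a,\phi_{a'}\rangle,\qquad\Sigma=G+G^T-\Gamma.$$

Their row and column sums vanish. Set $M=G$ for direct resets and $M=G-\Gamma/2$ for staggered resets. Since $\frac12(I+P)Z=Z-\frac12I$ on centered functions,

$$b_a:=\mu_aZ\phi=\frac{e_aM}{w_a},\qquad M+M^T=\begin{cases}\Sigma+\Gamma&\text{(direct)},\\ \Sigma&\text{(staggered)}.\end{cases}\tag{7}$$

By (A1), $v\Sigma v^T>0$ for every nonconstant $v\in\mathbb R^c$. Hence $vMv^T>0$ for such $v$.

Let $Y_j=\sum_{1\le m<r_j}\phi(X_m)$, so that the least visited rule is $A_j=a(Y_j)$. Let $\mathcal F_j$ contain the history up to and including the choice of $A_j$. Under any rule, (6) gives

$$Y_{j+1}=Y_j+b_{A_j}-\mu_{A_j}P^{\ell_j}Z\phi+\xi_j.\tag{8}$$

Given $\mathcal F_j$, the vector $\xi_j$ has mean zero and covariance $\ell_j\Sigma+O(\sqrt{\ell_j})$. Its coordinates have conditional moment generating functions at most $e^{C\ell_j\theta^2}$. Therefore $\mathbb E\|\xi_j\|^4\le C\ell_j^2$, and the exponential maximal inequality gives, for $j+m\le k$,

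$$\mathbb P\Big(\max_{i\le m}\|\xi_j+\dots+\xi_{j+i-1}\|>x\Big)\le Ce^{-x^2/(Cm\ell_k)}.\tag{9}$$

We first prove stability by a fluid limit argument of the kind used for queueing networks [6].

**Lemma 1.** *There are $\alpha,\delta>0$ and $m_0$ such that the following holds for $m\ge m_0$. Suppose that $y_{i+1}=y_i+b_{a(y_i)}+z_i$ in $H$, that $U(y_0)\le\alpha m$, and that $\|z_0+\dots+z_{i-1}\|\le\delta m$ for all $i\le m$. Then $U(y_m)\le\alpha m/4$.*

*Proof.* Let $\alpha$ be the minimum of $vMv^T$ over $v=(\theta_a/w_a)_a$, where $\theta$ is a probability vector with at least one zero coordinate. These vectors $v$ are nonconstant and form a compact set, so $\alpha>0$.

If the lemma fails, there are counterexamples with $m\to\infty$ and $\delta\to0$. By Arzelà–Ascoli, along a subsequence the functions $y_{\lfloor mt\rfloor}/m$ and $m^{-1}\#\{i<mt:a(y_i)=a\}$ converge uniformly on $[0,1]$. Their limits $y(t)$ and $\Theta_a(t)$ are Lipschitz. Almost everywhere, $\theta=\dot\Theta$ is a probability vector and $\dot y=\sum_a\theta_ab_a=vM$, where $v_a=\theta_a/w_a$.

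Call $a$ active at $t$ if $-y_a(t)/w_a=U(y(t))$. An inactive index is unused near time $mt$ for large $m$, so $\theta(t)$ is supported on active indices. For an active index, the nonnegative function $U(y(\cdot))+y_a(\cdot)/w_a$ vanishes at $t$, so its derivative there is zero whenever it exists. Averaging with weights $\theta_a$ gives, almost everywhere,

$$\frac d{dt}U(y(t))=-vMv^T.$$

If $y(t)\ne0$, then some coordinate is positive and its index is inactive. The derivative is then at most $-\alpha$. Since $U(y(0))\le\alpha$, we obtain $U(y(1))=0$, contradicting $U(y(1))\ge\alpha/4$. □

**Lemma 2.** *Under the least visited rule, $\mathbb P(\|Y_k\|>u\ell_k)\le Ce^{-u/C}$ for all $k$ and $u>0$.*

*Proof.* Fix $j_0$ such that $\|\mu_aP^{\ell_j}Z\phi\|\le\delta/2$ for all $a$ and $j\ge j_0$. The variables $Y_1,\dots,Y_{j_0}$ are bounded. We may therefore assume that $k\ge j_0$ and that $u$ is large enough for $u/2\ge\max\{m_0,2,U(Y_{j_0})/\alpha\}$ to hold surely.

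Put $n_0=k-j_0$, $n_{i+1}=\lfloor n_i/2\rfloor$ and $h_i=n_i-n_{i+1}$. Let $q$ be the first index with $n_q\le u\ell_k$. For $i<q$,

$$h_i>2^{q-i-2}u\ell_k,\qquad h_{i+1}\ge h_i/4.$$

Consider the event that, for each $i<q$, the partial sums of $\xi$ over $[k-n_i,k-n_{i+1})$ have norm at most $\delta h_i/2$, and those over $[k-n_q,k)$ have norm at most $u\ell_k$. By (9), its complement has probability at most

$$\sum_{i<q}Ce^{-h_i/(C\ell_k)}+Ce^{-u/C}\le C'e^{-u/C'}.$$

On this event, Lemma 1 shows that $U(Y_{k-n_i})\le\alpha h_i$ implies $U(Y_{k-n_{i+1}})\le\alpha h_{i+1}$ for $i<q$. Induction gives $U(Y_{k-n_q})\le\alpha u\ell_k$. This also holds when $q=0$, by the choice of $u$. The remaining $n_q$ steps add at most $Cu\ell_k$ to the norm. Rescaling $u$ proves the claim. □

Write $b(y)=b_{a(y)}$.

**Lemma 3.** *Consider any rule for which $\{Y_k/\ell_k\}$ is tight. Every sequence $k\to\infty$ has a subsequence along which $Y_{k+\lfloor t\ell_k\rfloor}/\ell_k$ converges in law, locally uniformly in $t$, to a process*

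$$y(t)=y(0)+\int_0^t\beta_u\,du+B_t.\tag{10}$$

*Here $B$ is a Brownian motion on $H$ with covariance $\Sigma$, relative to a filtration to which $y$ and $\beta$ are adapted, and $\beta_u\in\operatorname{conv}\{b_1,\dots,b_c\}$. Under the least visited rule, $\beta_u=b(y(u))$.*

*Proof.* Sum (8) over $k\le j<k+\lfloor t\ell_k\rfloor$ and divide by $\ell_k$. By (A2), $\ell_j/\ell_k\to1$ uniformly in this range for bounded $t$. The terms containing $P^{\ell_j}$ vanish in the limit.

The martingale part has predictable covariance tending to $t\Sigma$, and the fourth moments of its increments sum to $O(1/\ell_k)$. The martingale functional central limit theorem [10, Theorem 7.1.4] gives convergence to $B$. The linearly interpolated drift has derivative in $\{b_1,\dots,b_c\}$. It is therefore tight, and its limits have derivative in the convex hull. By uniform integrability, $B$ is a martingale in the filtration generated by the joint limit. It is a Brownian motion in that filtration by Lévy's characterization.

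For $a\ne a'$, the process $y_a/w_a-y_{a'}/w_{a'}$ has quadratic variation equal to a positive multiple of $t$. By the occupation time formula, it spends zero time at $0$. Hence $b$ is continuous at $y(u)$ for almost every $u$. Under the least visited rule, Skorokhod representation and bounded convergence now identify the limiting drift as $\int_0^tb(y(u))\,du$. □

**Proof of Theorem 1:**

Let $\mathsf P_t$ be the semigroup of $dy=b(y)\,dt+dB$ on $H$. The drift is bounded and $\Sigma$ is nondegenerate on $H$. By Girsanov's theorem, the solution is unique in law. On a bounded time interval, its law has a positive density with respect to Brownian motion from the same point, with second moment bounded uniformly in that point.

Since $b$ is continuous almost everywhere, this density, viewed as a functional of $B$, is continuous in probability as a function of the starting point. It is therefore continuous in $L^1$. Thus $\mathsf P_t$ is Feller, and all its transition laws for $t>0$ are equivalent to Lebesgue measure.

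Let $\mathcal K$ be the set of weak limit points of the laws of $Y_k/\ell_k$. It is nonempty and tight by Lemma 2. Lemma 3 and (A2) give $\mathcal K\mathsf P_t\subset\mathcal K$. The Krylov–Bogolyubov argument then yields an invariant probability $\rho^*$.

Doob's theorem [12] states that a kernel with mutually equivalent transition laws and an invariant probability converges to that probability in total variation from every point. For bounded continuous $f$, it follows that $f_T:=\mathsf P_Tf-\rho^*(f)\to0$ pointwise as the integer $T\to\infty$. The convergence is locally uniform, because Girsanov's theorem and Cauchy–Schwarz give

$$|f_T(y)|^2\le C\,\mathbb E\,|f_{T-1}(y+B_1)|^2,$$

and Gaussian densities with centers in a compact set have a common integrable majorant.

Let $\chi\in\mathcal K$ be the limit along indices $k_i$. Apply Lemma 3 along $k_i'=k_i-T\ell_{k_i}$. Since $\ell_{k_i'}/\ell_{k_i}\to1$, we obtain $\chi=\chi'\mathsf P_T$ for some $\chi'\in\mathcal K$. Consequently,

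$$|\chi(f)-\rho^*(f)|\le\sup_{\chi'\in\mathcal K}\chi'(|f_T|)\longrightarrow0.$$

Hence $Y_k/\ell_k\Rightarrow\rho^*$, and all moments converge by Lemma 2. For $k=\eta(n)$, (6) shows that $\sum_{m\le n}\phi(X_m)-Y_k$ is $O(\sqrt{\ell_k})$ in every $L^p$, $p<\infty$. Also $n\operatorname{sep}_n=U(\sum_{m\le n}\phi(X_m))$. This proves convergence for both kinds of reset.

It remains to identify $\rho^*$ for staggered resets. Put

$$U_N(y)=\frac1N\log\sum_ae^{-Ny_a/w_a}.$$

Then $U_N\to U$ uniformly. By (7), the bounded Lipschitz drifts $-\nabla U_N\,M$ converge boundedly and almost everywhere to $b$. Since $M+M^T=\Sigma$, the diffusion with this smoothed drift has generator

$$\mathcal L_Nf=e^{U_N}\sum_{p,q}M_{pq}\,\partial_p\big(e^{-U_N}\partial_qf\big)$$

in orthonormal coordinates on $H$. Thus $\int\mathcal L_Nf\,e^{-U_N}dy=0$ for all $f\in C_c^\infty(H)$. For a diffusion with bounded Lipschitz coefficients, this identity implies that the normalized density $e^{-U_N}$ is invariant [10, Theorem 4.9.17].

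As $N\to\infty$, the Girsanov densities converge in probability, and hence in $L^1$. Invariance passes to the limit, so $\rho$ is invariant for $\mathsf P_t$. Therefore $\rho^*=\rho$. □

**Proof of Theorem 2:**

By reversibility, $M$ is symmetric and positive definite on $H$. Take inverses and traces on $H$, and define

$$\|y\|_*^2=yM^{-1}y^T,\qquad\kappa=\tfrac12\operatorname{tr}(M^{-1}\Sigma)>0.$$

By (7), for $y\in H$,

$$b_aM^{-1}y^T=y_a/w_a\ge-U(y),\quad\text{with equality when }a=a(y).\tag{11}$$

Apply Itô's formula to $\frac12\|y\|_*^2$ along the diffusion started from $\rho^*$, which has all moments. Stationarity gives $0=-\rho^*(U)+\kappa$. Together with Theorem 1, this proves (2).

Now take any rule and set $\kappa'=\limsup_k\mathbb E\,U(Y_k)/\ell_k$. By considering the times $n=r_k-1$, it suffices for (3) to show that $\kappa'\ge\kappa$. We may assume $\kappa'<\infty$, so Lemma 3 applies. By Fatou's lemma, a limit process (10) satisfies $\mathbb E\,U(y(t))\le\kappa'$ for every $t$.

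Only first moments are available, so we use a test function of linear growth. For $K>0$, put

$$F(y)=K\sqrt{K^2+\|y\|_*^2},\qquad\vartheta(y)=\frac K{\sqrt{K^2+\|y\|_*^2}}\le1.$$

Then $\nabla F=\vartheta\,yM^{-1}$. By Cauchy–Schwarz,

$$\nabla^2F=\vartheta\Big(M^{-1}-\frac{M^{-1}y^TyM^{-1}}{K^2+\|y\|_*^2}\Big)\succeq\vartheta^3M^{-1}.$$

Also $\vartheta^3\ge1-3\|y\|_*/K\ge1-CU(y)/K$. Itô's formula and (11) therefore give

$$\mathbb EF(y(T))-\mathbb EF(y(0))\ge T\big[\kappa-(1+C\kappa/K)\kappa'\big].$$

The left side is bounded in $T$. Letting $T\to\infty$ and then $K\to\infty$ yields $\kappa'\ge\kappa$.

Finally, we compute $\kappa$. For staggered resets, $\Sigma=2M$, so $\kappa=c-1$. For direct resets,

$$\kappa=c-1-\tfrac12\operatorname{tr}(G^{-1}\Gamma)<c-1.$$

If the clusters are singletons, the map $y\mapsto f=\sum_ay_a\phi_a$ identifies $H$ with all centered functions. Under this map, $G$ and $\Gamma$ represent the forms $\langle f,Zf\rangle$ and $\langle f,f\rangle$. The eigenvalues of $G^{-1}\Gamma$ are thus $1-\lambda_i$, where $\lambda_2,\dots,\lambda_s$ are the nontrivial eigenvalues of $P$. Their sum is $s-\operatorname{tr}P$, which gives $\kappa=\frac12(s-2+\operatorname{tr}P)$. □

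**Proof of Theorem 3:**

*Invariance.* First suppress the $P$-steps and take $\ell=1$. Let $\Phi_u$ be the kernel of the flow $(x,y)\mapsto(x,y+u\phi(x))$, and let $\mathsf R$ be the reset kernel. Conditioning on the last reset shows that the law $\chi_t$ at time $t$ satisfies

$$\chi_t=e^{-t}\chi_0\Phi_t+\int_0^te^{-u}\chi_{t-u}\mathsf R\Phi_u\,du.\tag{12}$$

By Gronwall's inequality in total variation, this equation has only one probability valued solution for a given $\chi_0$.

Fix $x\in S_a$ and $y\in H$. The density of $(\pi\otimes\rho)\mathsf R$ at $(x,y)$ is $\pi(x)\rho(y)I\{a(y)=a\}/w_a$. Moreover,

$$u+U(y-u\phi(x))=\max_{a'}\frac{-y_{a'}+uI\{a'=a\}}{w_{a'}}.$$

Thus $\psi(u)=e^{-u}\rho(y-u\phi(x))$ satisfies, except at one value of $u$,

$$\psi'(u)=-\psi(u)\,I\{a(y-u\phi(x))=a\}/w_a.$$

Substitute $\chi_t\equiv\pi\otimes\rho$ into the right side of (12). Its density at $(x,y)$ becomes

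$$\pi(x)\Big[\psi(t)-\int_0^t\psi'(u)\,du\Big]=\pi(x)\rho(y).$$

Hence $\pi\otimes\rho$ is invariant without $P$-steps. A general $\ell(\cdot)$ only changes the clock. Each $P$-step also preserves $\pi\otimes\rho$, so conditioning on the times of these steps proves the first assertion.

Write $g-\pi(g)=\sum_ad_a\phi_a+g^\circ$, where $g^\circ=g-\pi_a(g)$ on $S_a$. We bound the two parts using the following standard fact [4, Section 2.4]. If

$$\log\mathbb Ee^{\theta\zeta}\le\frac{A\theta^2}{2(1-D|\theta|)}\quad\text{for }|\theta|<1/D,\tag{13}$$

then $\mathbb E\zeta^2\le A$ and $\mathbb P(|\zeta|>\sqrt{2Au}+Du)\le2e^{-u}$.

*Between clusters.* Put $W_u=\sum_ad_a(L_u(a)-1)$. Since $\sum_aw_ad_a=0$, invariance shows that $W_u$ has the law of $\sum_ad_a(\mathcal E_a-1)$. It therefore satisfies (13) with $A=\|d\|^2$ and $D=\|d\|_\infty$. Integration by parts gives

$$\int_0^t\sum_ad_a\phi_a(X_u)\,du=\int_0^t\ell(u)\,dW_u=\ell(t)\Big(W_t-\int W_u\,\omega(du)\Big),$$

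where $\omega=(\ell(0)\delta_0+d\ell)/\ell(t)$ is a probability measure on $[0,t]$. This expression is an average of $2\ell(t)W_t$ and the variables $-2\ell(t)W_u$. By Jensen's inequality, it satisfies (13) with

$$A=4\ell(t)^2\|d\|^2,\qquad D=2\ell(t)\|d\|_\infty.$$

*Within clusters.* We use the Feynman–Kac method of [15]. Let $\|f\|_\pi=1$, and write $f=f_0+f_1$, where $f_0=\pi_a(f)$ on $S_a$. The internal gap gives $\langle f,(I-P)f\rangle\ge\gamma\|f_1\|_\pi^2$. Since $\langle f_0,g^\circ f_0\rangle=0$,

$$|\langle f,g^\circ f\rangle|\le2\sqrt V\,\|f_1\|_\pi+R\|f_1\|_\pi^2.$$

Maximizing over $\|f_1\|_\pi$ gives, for $|\theta|R<\gamma$,

$$\langle f,(P-I+\theta g^\circ)f\rangle\le\Lambda(\theta):=\frac{\theta^2V}{\gamma-|\theta|R}.\tag{14}$$

By invariance, the process without $P$-steps and with $\ell=1$ defines a strongly continuous contraction semigroup on $L^2(\pi\otimes\rho)$. Its generator $\mathcal A$ is therefore dissipative. On an interval where $\ell$ is constant, the Feynman–Kac semigroup of the full process is generated by the bounded perturbation $\ell^{-1}\mathcal A+P-I+\theta g^\circ$.

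Apply (14) for each fixed $y$ and integrate against $\rho$. Together with dissipativity, this bounds the norm of the semigroup over a time $u$ by $e^{u\Lambda(\theta)}$. Composing over the intervals yields

$$\mathbb E\exp\Big(\theta\int_0^tg^\circ(X_u)\,du\Big)\le e^{t\Lambda(\theta)}.$$

This is (13) with $A=2tV/\gamma$ and $D=R/\gamma$. Minkowski's inequality now gives (4), and a union bound gives (5). For a cluster function, $g^\circ=0$ and this part of the argument is unnecessary. □

**Proof of Corollary 1:**

Write $g-\pi(g)=h+f$, where $h$ is a centered cluster function and $f$ is orthogonal to all such functions for the inner product $\langle\cdot,(2Z-I)\cdot\rangle$. Then $\sigma^2(f)$ is the minimum in the statement. By Theorem 1, $\sum_{m\le n}h(X_m)$ is $o(\sqrt n)$ in probability. Orthogonality gives

$$\mu_aZf=\frac{\langle\phi_a,(2Z-I)f\rangle}{2w_a}=0.$$

Let $k=\eta(n)$. The initial segment and the last incomplete run contribute $O(\ell_k)=o(\sqrt n)$ to $\sum_{m\le n}f(X_m)$. The conditionally centered sums over complete runs are martingale differences. By (6), their conditional variances add up to $n\sigma^2(f)+o(n)$, and their fourth moments add up to $O(n\ell_k)=o(n^2)$. The martingale central limit theorem applies. It remains to show that the conditional means $-\mu_{A_j}P^{\ell_j}Zf$ sum to $o(\sqrt n)$ in $L^1$.

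Group the runs into intervals $J_\ell=\{j<k:\ell_j=\ell\}$, and put $z^\ell=\sum_{j\in J_\ell}(e_{A_j}-w)\in H$. Since $\sum_aw_a\mu_a=\pi$, the conditional means over $J_\ell$ sum to $O(\lambda^\ell\|z^\ell\|)$. For the same reason, (8) gives

$$\sum_{j\in J_\ell}(Y_{j+1}-Y_j-\xi_j)=\sum_az^\ell_ab_a+O(\lambda^\ell\|z^\ell\|).$$

The map $z\mapsto\sum_az_ab_a$ is injective on $H$, because it vanishes only if $(z_a/w_a)_a$ is constant. Hence, for all sufficiently large $\ell$, Lemma 2 gives $\mathbb E\|z^\ell\|\le C(\ell_k+\sqrt n)\le C'\sqrt n$.

The groups with $\ell\ge N$ thus contribute $O(\lambda^N\sqrt n)$ in $L^1$. Those with $\ell<N$ contain a bounded number of runs. Letting $n\to\infty$ and then $N\to\infty$ proves the claim. □

**Proof of Proposition 1:**

Put $f=g-\pi(g)$ and

$$W_m=\sum_{i=1}^mf(X_i)+PZf(X_m),\qquad Q^2=\mathbb E\max_{m\le n}W_m^2.$$

The increments $W_{m+1}-W_m=Zf(X_{m+1})-PZf(X_m)$ are bounded. At a step without a reset, they have conditional mean zero and variance $v(X_m)$, where $v=P(Zf)^2-(PZf)^2$ and $\pi(v)=\sigma^2(g)$.

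Applying the same decomposition to $v-\pi(v)$ gives $\mathbb E\sum_{m<n}v(X_m)\ge n\sigma^2(g)-Ck$. Summing the increments of $W_m^2$, we obtain

$$Q^2\ge\mathbb EW_n^2\ge n\sigma^2(g)-Ck(1+Q).$$

For small $\delta$, this implies $Q\ge C^{-1}\min\{\sqrt n,n/k\}$, with $C$ independent of $\delta$. Finally, $W_m$ differs from $m(\nu_m(g)-\pi(g))$ by a bounded amount, while $\min\{\sqrt n,n/k\}\ge\delta^{-1/2}$. Decreasing $\delta$ if necessary completes the proof. □
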